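# Decentralized Asynchronous Multi-player Bandits with Short-Lived Players

Claude

*Autonomous unpublished manuscript*

## Abstract

In a decentralized asynchronous multi-player bandit, $M$ players share $K$ arms over $T$ steps, joining and leaving without notice and without a common clock. Existing guarantees for this model are informative only if a typical player stays long enough to try every arm many times. We show that no such condition is needed. We assume that collisions are observed, that the schedule of arrivals and departures is fixed in advance, and that at most $K$ players are active at once. We give an algorithm with one parameter $B$ whose regret is $\mathcal O((MB+KT/B)\,\mathrm{polylog}\,B)$, for all reward distributions on $[0,1]$ and with no further additive term. When $B$ is tuned to the ratio $KT/M$, the regret is $\sqrt{KMT}\,\mathrm{polylog}(KT/M)$. Together with a lower bound, this determines the minimax regret for all parameter values, up to that polylogarithmic factor. In particular, if a constant fraction of the arms is in use on average, a mean lifetime of $\widetilde{\mathcal O}(1/\delta^2)$ steps suffices for an average regret of $\delta$ per pull, however large the system is.

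## 1 Introduction

In the multi-player multi-armed bandit (MP-MAB) problem, several players repeatedly choose among $K$ arms with unknown mean rewards. Players who choose the same arm collide and earn nothing. The model describes devices that share radio channels without a coordinator.

Such devices come and go. Rosenski et al. (2016) handled this with synchronized restarts. Fan et al. (2025) removed the shared clock and allowed arbitrary arrival and departure times. In their algorithm ACE, a player explores until she identifies the best unoccupied arm. She then exploits it, occasionally checking whether an occupied arm has been released. If at most $m\le K/2$ players are active at once and the relevant gaps are at least $\Delta_{\min}$, the regret of ACE is

$$
\mathcal O\Big(m^{3/2}M\sqrt{T\ln T}+\frac{mKM\log T}{\Delta_{\min}^2}+m^2KM\ln T+(mKM)^2\Big).
$$

This bound charges every player for learning every arm, and it exceeds the trivial bound whenever the mean lifetime is below $m^2K$. Yet enlarging a network does not make its users stay longer. In a large network, a user may see only a tiny fraction of the channels, while many other users arrive and leave at every step. This leads to our question:

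> *How long must players stay for the allocation to be nearly optimal? Must their lifetime grow with the number of arms?*

### 1.1 Our Contribution

We show that the required lifetime does not grow with the size of the system. Short lifetimes create two challenges.

1. **No player can learn her correct arm.** She can neither rank the arms nor count the other players exactly. The benchmark nevertheless uses the best $m_t$ arms, where $m_t$ is the current number of players.
2. **The system never comes to rest.** There need not be a single step without arrivals and departures. Long statistical tests are interrupted, and the arm under test may be taken by someone else.

Our algorithm is **Short-List Scouting (SLS)**. Each player holds a home arm and compares it only with a private random list of $B$ arms. The lists address the first challenge: whenever many players sit below many vacant arms, most of them have such a vacancy on their list. For the second, tests can be interrupted and resumed, and a player checks her list at a rate that decays with her age.

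SLS has regret $\mathcal O((MB+KT/B)\,\mathrm{polylog}\,B)$ (Theorem 1). Let $\tau$ be the mean lifetime and $\rho$ the mean number of active players per arm. With $B\approx\sqrt{\tau/\rho}$, the average regret per player is $\widetilde{\mathcal O}(\sqrt{\tau/\rho})$. Up to logarithms of $\tau/\rho$, this is what she would pay if she were alone in a bandit with $1/\rho$ arms, her own share of the system. Theorem 2 gives a matching worst-case lower bound.

| Algorithm | Requirements | Regret | Obstacle for short lifetimes |
|---|---|---|---|
| DMC (Rosenski et al., 2016) | shared clock; known bounds on the gaps and on the number $x$ of arrivals and departures; none during learning | $\mathrm{poly}(K,1/\Delta_{\min})\,\widetilde{\mathcal O}(\sqrt{xT})$ | over $K^2$ learning steps per epoch |
| ACE (Fan et al., 2025) | $m\le K/2$; $T$ known; $\Delta_{\min}>0$ | displayed above | trivial if $\tau\le m^2K$ |
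| SLS | $m\le K$; $KT/M$ known up to a constant factor | $\sqrt{KMT}\,\mathrm{polylog}(KT/M)$ | none |

The exponent of our polylogarithmic factor is large, and we have not optimized it. For a fixed system and $T\to\infty$, ACE has the smaller power of $\log T$. Related work and the ideas we borrow are discussed in Appendix A.

## 2 Preliminaries

There are $K\ge2$ arms, $M$ players and $T$ steps. Player $j$ is active during $[T^j_{\rm start},T^j_{\rm end}]\subseteq[1,T]$. These intervals are arbitrary, nonempty and fixed in advance. A player knows neither her interval nor the current step number. Let $m_t$ be the number of players active at step $t$.

At each step, every active player $j$ pulls an arm $\pi^j(t)$. She observes $\eta^j(t)\in\{0,1\}$, which indicates whether another player pulled the same arm, and the reward $r^j(t)=(1-\eta^j(t))X_{\pi^j(t)}(t)$. A pull with $\eta^j(t)=0$ is *clean*. The variables $X_k(t)\in[0,1]$ are independent, and for each $k$ they have a fixed distribution with mean $\mu_k$. For the analysis we order the arms so that $\mu_1\ge\dots\ge\mu_K$. The regret is

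$$
R(T):=\sum_{t=1}^T\sum_{k\le m_t}\mu_k-\mathbb E\Big[\sum_{t=1}^T\sum_{j\text{ active at }t}r^j(t)\Big].
$$

**Assumption 1.** $m_t\le K$ for all $t$.

The *mean lifetime* is $\tau:=\frac1M\sum_t m_t$ and the *load* is $\rho:=\frac1{KT}\sum_t m_t$. Thus $KT/M=\tau/\rho\ge1$.

## 3 Algorithm

A player first finds a home and then tries to improve it. Her only inputs are $K$ and a budget $B=2^b$ with $b\ge1$. She uses private randomness and needs no common labelling of the arms.

### 3.1 Notations

Let

$$
S:=\tfrac12(b+1)(b+2),\qquad L:=20(b+1),\qquad h:=(S+1)^2L .
$$

After every $B^2$ steps, a player forgets everything and restarts. Her *age* $a\in[B^2]$ counts the steps since her last start, including the current one. At each start she draws a *list* $\kappa_1,\dots,\kappa_B$ of independent uniform arms.

For each arm $k$, she records the number $N_k$ of her clean pulls and their average reward $\hat\mu_k$. Let $w_k:=\sqrt{L/N_k}$, with $w_k=\infty$ if $N_k=0$. Let $U_k$ be the minimum of $1$ and all values taken so far by $\hat\mu_k+w_k$. Thus $U_k$ never increases. Her home is denoted by $\hat k$.

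She has $S$ *scouts*, one for each pair $(\Delta,d)$ of powers of two with $\Delta\le1$ and $1\le d\le B\Delta$. Scout $(\Delta,d)$ examines the first $d$ list entries to precision $\Delta$. It is either idle or on a *visit* to one arm.

### 3.2 Settling Phase

A player without a home is *settling*. She plays in blocks of $h$ steps and pulls her *current arm* throughout each block.

In her first block, she draws this arm uniformly from $[K]$. Before each later block she tosses a fair coin, and accordingly keeps the arm or draws a new uniform one. When a whole block is clean, the current arm becomes her home and she enters the scouting phase.

### 3.3 Scouting Phase

**Algorithm 1: one scouting step of a player of age $a$.**

1. Each scout $(\Delta,d)$ independently *rings* with probability $\min\{d/B,\,B/a\}$. A ring draws a uniform entry among $\kappa_1,\dots,\kappa_d$. If the scout is idle, it starts a visit to that arm.
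2. Choose uniformly among $S+1$ options: the home and the $S$ scouts. If a scout on a visit is chosen, pull its arm. Otherwise pull $\hat k$.
3. Update the statistics and advance all visits according to Algorithm 2.

**Algorithm 2: a visit of scout $(\Delta,d)$ to arm $k$.** Durations count all steps, whichever arms are pulled.

- **Knock.** This stage consists of the first $h$ steps. Collisions do not end it.
- **Sample.** This stage continues as long as $U_k>U_{\hat k}$ and $w_k\ge\Delta/6$ at the start of the step. It may be empty.
- **Claim.** This stage lasts $h$ steps, and then continues through the player's next pull of $k$. If that pull is clean and, after the update, $U_k-3w_k>U_{\hat k}$, she *moves*: $\hat k\leftarrow k$. The visit then ends in either case.

Whenever the player collides on $k$, all her visits to $k$ that are in the Sample or Claim stage end at once.

**Remark 1.** A new visit pushes earlier visitors off the arm, but it does not dislodge an owner. Hence a long test cannot hide a good arm from a newcomer. An interrupted player keeps her samples, so scout $(\Delta,d)$ loses only $\widetilde{\mathcal O}(d/\Delta)=\widetilde{\mathcal O}(B)$ on sampling between two restarts.

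## 4 Theoretical Analysis

**Theorem 1.** There are absolute constants $C,c$ such that, under Assumption 1, for every $B=2^b\ge2$, every schedule and all reward distributions, SLS satisfies

$$
R(T)\le C\,b^{c}\Big(MB+\frac{KT}{B}\Big).
$$

Balancing the two terms gives the following bound.

**Corollary 1.** Under Assumption 1, if $B$ is the least power of two with $B\ge2\sqrt{KT/M}$, then

$$
R(T)=\mathcal O\Big(\sqrt{KMT}\,\log^c\frac{4KT}{M}\Big),
\qquad\text{that is,}\qquad
\frac{R(T)}M=\mathcal O\Big(\sqrt{\tau/\rho}\,\log^c\frac{4\tau}{\rho}\Big).
$$

If only $K$ and $T$ are known, the choice $B\approx\sqrt{KT}$ gives $\widetilde{\mathcal O}(M\sqrt{KT})$. The next corollary needs no knowledge of $M$ or $T$. It follows because $\tau\ge B^2$ implies $MB\le KT/B$.

**Corollary 2.** For every $\delta\in(0,1/2]$ there is a budget $B=\mathcal O(\delta^{-1}\log^c(1/\delta))$, depending only on $\delta$, with the following property. Under Assumption 1, SLS has $R(T)\le\delta KT$ whenever $\tau\ge B^2$. The average regret per pull is then at most $\delta/\rho$.

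**Theorem 2.** Let $1\le m\le K$ and $m\le M\le mT$. For every algorithm, there are Bernoulli arms and a schedule with at most $M$ players and $m_t\le m$ such that

$$
R(T)=\Omega\big(\min\{mT,\sqrt{KMT}\}\big).
$$

This holds even with a global clock, shared randomness and free communication among simultaneously active players.

Since $R(T)\le mT$ always holds, the minimax regret is $\min\{mT,\sqrt{KMT}\}$ up to a factor $\mathrm{polylog}(KT/M)$. The proof of Theorem 2, in Appendix C, also shows that a lifetime of order $1/\delta^2$ is necessary in Corollary 2.

**Proof of Theorem 1.** Put $\Gamma:=MB+KT/B$. We write $f\lesssim g$ if $f\le Cb^cg$ for some absolute constants $C,c$.

If $B<16h$, then $R(T)\le KT\lesssim\Gamma$, so assume $B\ge16h$. Treat each restart as a departure followed by an arrival. This adds at most $KT/B^2$ players and at most doubles $\Gamma$. From now on, every lifetime is at most $B^2$.

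Appendix B.1 defines a good event for each player. We call her *lucky* if it occurs.

**Lemma 1.** Each player is unlucky with probability at most $1/B$. Two lucky players never have the same home at the same time. Every move of a lucky player increases the mean of her home.

Let $\mathcal P_t$ be the set of lucky active players who have a home at the start of step $t$. Let $n_t:=|\mathcal P_t|$, and let $y^j(t)$ be the mean of $j$'s home. Replacing rewards by their conditional means gives

$$
\begin{aligned}
R(T)\le{}&\underbrace{\mathbb E\sum_t(m_t-n_t)}_{\mathrm I}
+\underbrace{\mathbb E\sum_t\sum_{j\in\mathcal P_t}\Big(y^j(t)-\mu_{\pi^j(t)}(1-\eta^j(t))\Big)}_{\mathrm{II}}\\
&+\underbrace{\mathbb E\sum_t\Big(\sum_{k\le n_t}\mu_k-\sum_{j\in\mathcal P_t}y^j(t)\Big)}_{\mathrm{III}} .
\end{aligned}
$$

Term I counts settling and unlucky players. Term II is the cost of collisions and visits. Term III is the loss from holding the wrong homes.

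**Lemma 2.** $\mathrm I\lesssim\Gamma$.

**Lemma 3.** $\mathrm{II}\lesssim\Gamma$.

**Lemma 4.** $\mathrm{III}\lesssim\Gamma$.

The four lemmas are proved in Appendix B, and the theorem follows. ∎

Lemma 4 is the main step. If the misallocation is large, then about $q$ players of similar age sit below some level $x$, while $q$ vacant arms lie in a narrow band above $x$. Most of these players have such a vacancy on their lists. Each time one of them finds it, she has a constant chance of either crossing level $x$ for good or learning substantially more about an arm in the band. Different levels use disjoint bands, so the learning costs can be summed over levels without any loss in $K$.

## 5 Conclusion

With observed collisions and a schedule fixed in advance, the lifetime needed for a nearly optimal allocation depends on the accuracy and the load, but not on the size of the system. The optimal rate is attained by players who each examine a short random list and exchange no messages.

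Two questions remain. Corollary 1 tunes $B$ to $KT/M$, and we do not know whether its bound can be attained without that information. We also do not know the correct logarithmic factor. Our constants are too large to support claims about practical performance.

## A Related Work

**Changing populations.** Avner and Mannor (2014) combine decaying exploration with random back-off. Rosenski et al. (2016) and Hanawal and Darak (2018) obtain $\widetilde{\mathcal O}(\sqrt{xT})$ regret for $x$ arrivals and departures. They use a shared clock or an additional sensing action, and their players first sample all arms. Boursier and Perchet (2019) allow arrivals but no departures. Richard et al. (2024) study randomly activated players. See Boursier and Perchet (2024) for a survey.

Our model is that of Fan et al. (2025). From ACE we take two ideas: probing for released arms while holding an arm, and certifying a vacancy by repeated clean pulls. Keeping a reserved arm while trying better ones also appears in Hanawal and Darak (2018). Our settling phase is a variant of the Musical Chairs routine of Rosenski et al. (2016).

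**High turnover.** Lykouris et al. (2016) study adaptive learners in games where a nearly constant fraction of the population changes at every step. Their question is close to ours in spirit. Their guarantees are constant-factor approximations of optimal welfare, whereas we obtain vanishing average regret from bandit feedback.

**Many arms.** Restricting attention to a random subset of arms is standard for a single player (Berry et al., 1997; Bayati et al., 2020). Zhu and Nowak (2020) use subsets of several sizes. In our problem, the target quantile and the available arms change as other players come and go. Our confidence bounds follow Auer et al. (2002a). Theorem 2 repeats the usual multiple-play lower bound over successive generations, using the method of Auer et al. (2002b); see also Audibert et al. (2014).

## B Proofs of Lemmas 1–4

### B.1 Definitions

We generate all rings of every active player, including while she is settling, when they are ignored. Likewise, we generate a coin and a uniform arm at every age $1,h+1,2h+1,\dots$, whether or not she uses them. Let $\mathcal F_t$ be generated by all lists and everything that happens before step $t$.

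A player is *attached* to $k$ if $k$ is her home, her current settling arm, or the target of one of her visits. Given the attachments at a step, the players choose independently. Each pulls any given attached arm with probability at least $1/(S+1)$.

We use $e^{-L}\le e^{-20}B^{-28}$ and three facts.

- **(F1)** If $Z$ is a sum of independent $[0,1]$-valued variables, then $\Pr[Z\ge2\mathbb EZ+L]\le e^{-L}$ and $\Pr[Z\le\mathbb EZ/2]\le e^{-\mathbb EZ/8}$. These are Chernoff bounds.
- **(F2)** Suppose that each trial in a sequence succeeds with conditional probability at least $p$. With probability at least $1-e^{-L}$, for every $n$ the first $n$ trials contain at least $pn/2-L$ successes. This is Ville's inequality for the supermartingale $\exp(pn/2-\#\text{successes})$.
- **(F3)** Fix a player, an arm $k$ and $h$ consecutive steps. Given the past, each of the following has probability at most $(1-(S+1)^{-2})^h\le e^{-L}$. First, she is attached to $k$ throughout and never pulls it. Second, she and some other player are attached to $k$ at each step, and she never collides on $k$.

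**Traffic.** Let $s_t$ be the number of settling players at step $t$, and $A_t$ the number of arrivals in $(t,t+B]$. Given the lists, let $\nu_t(k)$ be the expected number of rings at step $t$ that draw arm $k$. The average $\bar\nu_t:=\frac1K\sum_k\nu_t(k)$ is deterministic. Set

$$
\lambda_t:=2\bar\nu_t+SL/B\quad(t\le T),\qquad \lambda_t:=0\quad(t>T).
$$

Arm $k$ is *hot* at $t$ if $\nu_u(k)>\lambda_u$ for some $u\in[t,t+B)$. Let $H_t$ be the number of hot arms.

Each list entry is drawn at rate at most $S/B$. Applying (F1) to $B\nu_u(k)/S$ gives $\mathbb EH_t\le KBe^{-L}\le K/B$. Each player rings at most $SB(1+b)$ times in expectation. Therefore

$$
\mathbb E[\#\text{visits}]+K\sum_t\lambda_t+\sum_tA_t+\mathbb E\sum_tH_t\lesssim\Gamma. \tag{1}
$$

Scout $(1,B)$ draws each list entry with probability at least $B^{-2}$ per step. Hence

$$
\nu_t(k)\le1\ \Longrightarrow\ \text{at most $B^2$ players active at $t$ have $k$ on their lists.} \tag{2}
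$$

An arm is *open* at $t$ if it is not hot and, before the rings and draws of step $t$, nobody is attached to it except through visits in the Sample stage.

**Types.** A *type* is a triple $(\Delta,\alpha,q)$ of powers of two such that, with $\beta:=q/K$,

$$
1/B\le\alpha\le\Delta\le1/2,\qquad q\le K,\qquad \beta\Delta\ge16h/B .
$$

Here $\Delta$ will be the size of a gap, $B/\alpha$ an age, and $q$ a number of misplaced players. Since $K/B\le q\le K$, there are $\mathcal O(b^3)$ types.

For a given type, let $d$ be the least power of two with $d\ge\max\{B\alpha,16L/\beta\}$. Let $\ell:=h(3+\lceil1/(\beta\Delta)\rceil)$. Then

$$
d\le B\Delta,\qquad d\le2B\alpha+32L/\beta,\qquad \ell\le 5h/(\beta\Delta)\le B. \tag{3}
$$

In particular, $(\Delta,d)$ is a scout. Step $t$ is *calm* for this type if

$$
\xi_t:=\sum_{u=t}^{t+\ell-1}\lambda_u+\frac{\ell(s_t+A_t)}K\le\frac14 .
$$

A *level* is a number $x\in\{\Delta,2\Delta,\dots,1-\Delta\}$. Its *band* is

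$$
C_x:=\{k:\ x+\Delta\le\mu_k<x+2\Delta\}.
$$

A player with a home is *low* if $\mu_{\hat k}<x$. She is *sure* if $U_{\hat k}\le x+\Delta/2$, and *unsure* otherwise.

**Hits.** Fix a type and a level. A calm step is *promising* for a player if, at its start:

- she is low and sure, and her age is at most $3B/(2\alpha)$;
- her scout $(\Delta,d)$ is idle; and
- at least $\beta d/4$ of her first $d$ list entries are open arms of $C_x$.

A *hit* occurs if, at a promising step, that scout rings and draws one of these entries. A hit on arm $k$ at step $t$ is *spoiled* in either of two cases:

- **(a)** At a step of $[t,t+\ell)$ at which the visit is running, another player draws $k$, by a ring or as her new settling arm.
- **(b)** The Knock stage is completed, and another player who was visiting $k$ at the start of step $t$ stays attached to $k$ throughout this stage without colliding on $k$.

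**Lucky players.** A player is *lucky* if all of the following hold.

- **(G1)** $\mu_k\le U_k\le\mu_k+2w_k$ for all arms at all times.
- **(G2)** Neither event of (F3) ever occurs for her.
- **(G3)** For every type and level, at most $2d|C_x|/K+L$ of her first $d$ entries lie in $C_x$.
- **(G4)** For every type and level, her number $\Pi$ of promising steps and her number $Y$ of unspoiled hits satisfy $\Pi\le\frac{16}{\alpha\beta}(4Y+5L)$.

### B.2 Proof of Lemma 1

A player samples at most $B^2$ arms, each at most $B^2$ times. By Hoeffding's inequality, (G1) fails with probability at most $2B^4e^{-2L}$. She is attached to at most $S+1$ arms at a time, so (G2) fails with probability at most $2(S+1)B^2e^{-L}$. For each type and level, (G3) fails with probability at most $e^{-L}$, by (F1).

For (G4), note that being promising is $\mathcal F_t$-measurable. At such a step the scout rings with probability at least $\min\{\alpha,2\alpha/3\}\ge\alpha/2$. So a hit has conditional probability at least $\alpha\beta/8$.

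Now condition on $\mathcal F_t$ and on a hit on $k$ at step $t$. The arm is not hot, and at most $s_t+A_t$ players are settling at any step of $[t,t+\ell)$. Hence case (a) has probability at most $\xi_t\le1/4$. Since $\nu_t(k)\le\lambda_t\le1/4$, (2) and (F3) bound the probability of case (b) by $B^2e^{-L}\le1/4$.

Whether a hit is spoiled is determined when its visit ends, and thus before the next hit. Two applications of (F2) show that, except with probability $2e^{-L}$,

$$
\#\text{hits}\ge\frac{\alpha\beta}{16}\Pi-L
\qquad\text{and}\qquad
Y\ge\frac14\#\text{hits}-L .
$$

These imply (G4). A union bound over all the events above gives a total failure probability of at most $1/B$.

A player acquires a home only at the end of $h$ consecutive steps in which she is attached to it and does not collide on it. If two lucky players shared a home, the one who acquired it no later than the other would have been attached throughout the other's last $h$ such steps. This contradicts (G2).

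Finally, when a lucky player moves from $\hat k$ to $k$, (G1) gives

$$
\mu_k\ge U_k-2w_k>U_{\hat k}+w_k\ge\mu_{\hat k}+w_k. \tag{4}
$$

∎

### B.3 Proof of Lemma 2

**Lemma 5.** $\mathbb E\sum_ts_t\lesssim\Gamma$.

*Proof.* Each block lasts at most $h$ steps, so it suffices to count blocks. Call step $t$ *ordinary* if

$$
s_t\ge K/B,\qquad H_t\le s_t/4,\qquad A_t\le K,\qquad \sum_{u=t}^{t+3h-1}\lambda_u\le\tfrac12 .
$$

At most $s_t\le K$ blocks start at step $t$. The number of blocks started at non-ordinary steps is therefore at most

$$
KT/B+4\sum_tH_t+\sum_tA_t+6hK\sum_t\lambda_t ,
$$

whose expectation is $\lesssim\Gamma$ by (1).

Suppose that $j$ starts a block at an ordinary step $t$. By Assumption 1, at least $s_t$ arms are nobody's home. Before the draws of step $t$, at most $s_t/2$ arms are the current arm of two or more settling players. At most $s_t/4$ arms are hot. So with probability at least $\frac12\cdot\frac{s_t}{4K}\ge\frac1{8B}$, she draws an arm $k$ that is nobody's home, is not hot, and was the current arm of at most one other settling player.

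Given this, the following four events are independent:

- her next two coins tell her to keep $k$, which has probability at least $1/4$;
- the other settling player on $k$, if any, is told to redraw at her first block start in $[t,t+h)$, which has probability at least $1/2$;
- no uniform arm generated for another player in $[t,t+3h)$ equals $k$, which has probability at least $(1-1/K)^{6K}\ge4^{-6}$;
- no ring in $[t,t+3h)$ draws $k$, which has probability at least $1/2$.

All four occur with probability at least $2^{-16}$. Suppose they do, and that $j$ remains active and settling.

She pulls $k$ at every step, so nobody else can acquire it, as this requires a clean pull. All visits to $k$ are past their Knock stage from step $t+h$ on, and any subsequent pull of $k$ ends them. By (2) and (F3), they have all ended before step $t+2h$, outside an event of probability at most $B^2e^{-L}\le2^{-17}$. Her third block is then clean.

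Thus a block started at an ordinary step is one of the player's last three blocks with conditional probability at least $2^{-20}/B$. Each player therefore starts at most $3\cdot2^{20}B$ such blocks in expectation. ∎

Define the *overhead* $Z_t$ as the sum of four quantities:

- $H_t$;
- the number of active players who are settling or unlucky;
- the number of visits in the Knock or Claim stage at step $t$;
- the number of players active at $t$ who collide during $[t,t+h)$.

**Lemma 6.** $\mathbb E\sum_tZ_t\lesssim\Gamma$.

*Proof.* Hot arms and settling players are covered by (1) and Lemma 5. Unlucky players are active for at most $MB^2/B=MB$ steps in expectation, and each has at most $S$ visits running. By (G2), a lucky player's Claim stage lasts at most $2h$ steps. Each of her visits thus spends at most $3h$ steps in Knock and Claim, and (1) applies.

Among the players in a collision, at most one is a lucky player pulling her own home. Every other participant is settling, is unlucky, or is pulling the target of a visit. A visit sees at most $h+1$ collisions on its target. So the expected number of colliding pulls is $\lesssim\Gamma$. Each contributes at most $h$ to the last quantity in $\sum_tZ_t$. ∎

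Since $m_t-n_t\le Z_t$, Lemma 2 follows.

### B.4 Proof of Lemma 3

A clean pull of the home contributes nothing to II. Colliding pulls and pulls made for Knock or Claim stages contribute at most $\sum_tZ_t$ in total.

It remains to consider a clean pull of $k$ for a Sample stage. By (G1),

$$
\mu_{\hat k}\le U_{\hat k}<U_k\le\mu_k+2w_k ,
$$

so it contributes at most $\min\{1,2w_k\}$. For a fixed player, scout $(\Delta,d)$ and arm $k$, these pulls occur at distinct values of $N_k\le36L/\Delta^2$. Their total contribution is at most $1+24L/\Delta$. The scout visits at most $d\le B\Delta$ arms, so it contributes at most $25LB$. Summing over scouts and players proves the lemma. ∎

We record one further consequence. A lucky player pulls the target at least once in every $h$ steps of a Sample stage, and all these pulls are clean except possibly the last. Hence her scout $(\Delta,d)$ spends at most

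$$
h\big(37Ld/\Delta^2+2\cdot\#\text{its visits}\big) \tag{5}
$$

steps in Sample stages.

### B.5 Proof of Lemma 4

Fix a type and a level $x$. A player is *working* at step $t$ if either the step is promising for her, or she is low and unsure and has no collision in $[t,t+h)$.

**Lemma 7.** If $|C_x|\ge q$, every lucky player is working during at most $W_x$ steps, where $W_x$ is deterministic and

$$
W_x\lesssim\frac1{\alpha\beta}+\frac{d\,|C_x|}{\alpha K\Delta}+\frac1{\Delta^2}.
$$

*Proof.* **Unsure steps.** For a low home $k$, let $D:=x+\Delta/2-\mu_k\in(\Delta/2,1]$. If she is ever unsure at this home, she is unsure on arrival, because $U_k$ never increases. By (G1), $w_k>D/2$ at that moment.

If she arrived by a move, (4) shows that her previous home had a value of $D$ more than $3/2$ times as large. Since $D$ decreases at every move, there are only $\mathcal O(b)$ low homes at which she is ever unsure.

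While she is low and unsure, $w_{\hat k}>\Delta/4$, so $N_{\hat k}<16L/\Delta^2$. Consider two unsure working steps $t$ and $t'\ge t+h$ at the same home. By (G2), she makes a clean pull of that home in $[t,t+h)$. Thus each home accounts for at most $h(16L/\Delta^2+1)$ unsure working steps, and there are $\lesssim1/\Delta^2$ such steps in all.

**Promising steps.** Consider an unspoiled hit on $k$ at step $t$. The arm was open, so every other player attached to it was in a Sample stage. None of them can complete a Claim within the $h$ steps of the Knock. Since the hit is unspoiled, they have all left $k$ by the end of the Knock, and nobody replaces them. Hence the visit suffers no collision from step $t+h$ through step $t+\ell-1$.

There are three cases.

1. *At the end of the visit she has left the system or is no longer low.* She then has no further promising steps, so this happens at most once.
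2. *Case 1 fails, but she is unsure at some step of the visit.* She was sure at the hit, so during the visit she moved to a low home at which she was unsure. This happens $\mathcal O(b)$ times.
3. *Otherwise.* She is low and sure throughout the visit.

In case 3, we have $U_k\ge x+\Delta>U_{\hat k}$ throughout. So the Sample stage passes to Claim only when $w_k<\Delta/6$. From then on,

$$
U_k-3w_k>x+\Delta/2\ge U_{\hat k}.
$$

A successfully completed Claim would therefore move her to $k$, which is case 1. Consequently the visit runs through all of $[t,t+\ell)$.

Knock and Claim take at most $3h$ of these steps, so Sample takes at least $h\lceil1/(\beta\Delta)\rceil$ of them. By (G2), she makes at least $1/(\beta\Delta)$ clean pulls of $k$ at which $N_k\le36L/\Delta^2$.

Each arm admits at most $37L/\Delta^2$ such pulls. Since $d|C_x|/K\ge d\beta\ge L$, (G3) shows that at most $3d|C_x|/K$ arms can be hit. So case 3 occurs at most $111L\beta d|C_x|/(K\Delta)$ times. Therefore

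$$
Y\lesssim1+\frac{\beta d|C_x|}{K\Delta},
$$

and (G4) gives the required bound on $\Pi$. ∎

The next lemma holds for all sets of arms at once. It therefore applies even though the vacancies depend on the lists.

**Lemma 8.** Fix a type and a step $t$. With probability at least $1-1/B$, the following holds for every set $V$ of at least $q/2$ arms: fewer than $q/4$ active players have fewer than $\beta d/4$ of their first $d$ entries in $V$.

*Proof.* It suffices to consider $|V|=\lceil q/2\rceil$. The number of a player's first $d$ entries in $V$ has mean at least $\beta d/2$. By (F1), it is below $\beta d/4$ with probability at most $e^{-\beta d/16}\le e^{-L}$, independently across players.

Let $u:=\lceil q/4\rceil$. Since $K/q\le B$, there are at most $(2eB)^{2u}$ choices of $V$ and at most $(4eB)^u$ choices of $u$ active players. The failure probability is at most $((4eB)^3e^{-L})^u\le1/B$. ∎

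Say that step $t$ *has type $(\Delta,\alpha,q)$ at level $x$* if both of the following hold:

- at least $q$ arms of $C_x$ are not homes of players in $\mathcal P_t$;
- at least $q$ players in $\mathcal P_t$ are low and have age in $(B/(2\alpha),\,B/\alpha]$.

**Lemma 9.** For each type, the set $\mathcal T$ of steps that have this type at some level satisfies $q\Delta\,\mathbb E|\mathcal T|\lesssim\Gamma$.

*Proof.* Call a step *irregular* if one of the following four conditions holds. In each case, $q\Delta$ times the expected number of such steps is $\lesssim\Gamma$.

- *It is not calm.* There are at most $4\sum_t\xi_t$ such steps. By (3), $q\Delta\ell\le5hK$, so (1) and Lemma 5 apply.
- *The conclusion of Lemma 8 fails.* The contribution is at most $KT/B$.
- *$Z_t\ge q/8$.* Use Lemma 6.
- *At least $q/8$ lucky players have scout $(\Delta,d)$ in the Sample stage.* The contribution is at most $8\Delta$ times the expected sum of (5) over players. Use $d\le B\Delta$ and (1).

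It remains to count the regular steps of $\mathcal T$. Partition time into windows of length $\Lambda:=B/(2\alpha)$. The *cohort* of a window consists of the players who are active with age in $(\Lambda,2\Lambda]$ at some step of it.

All cohort members are active at the window's first step, and their ages stay at most $3\Lambda$ during the window. Each player belongs to at most two cohorts. The first cohort is empty, so at most $T/\Lambda$ cohorts are nonempty.

Fix a window and a level $x$. Let $\mathcal L_t$ be the set of lucky cohort members who are active at $t$ and are settling or low. By Lemma 1, $\mathcal L_t$ can only shrink during the window.

Let $t$ be a regular step of our type at level $x$. Then $|\mathcal L_t|\ge q$. Consider the arms of $C_x$ that are not homes of players in $\mathcal P_t$. Such an arm is open unless it is hot, is the home of an unlucky player, is a current settling arm, or is the target of a Knock or Claim. There are at most $Z_t<q/8$ exceptions. So at least $q/2$ arms of $C_x$ are open, and we apply Lemma 8 to them.

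A member of $\mathcal L_t$ is working unless one of the following holds:

- she is settling, collides in $[t,t+h)$, or has scout $(\Delta,d)$ in Knock or Claim (at most $Z_t<q/8$ players);
- that scout is in Sample (fewer than $q/8$ players);
- she has too few open entries in $C_x$ (fewer than $q/4$ players).

Hence at least half of $\mathcal L_t$ is working.

For $n\in\{q,2q,4q,\dots\}$, consider those steps at which $n\le|\mathcal L_t|<2n$. Since $\mathcal L_t$ shrinks, they involve fewer than $2n$ players altogether. At each of them, at least $n/2$ of these players are working. By Lemma 7, there are at most $4W_x$ such steps. There are at most $b+1$ values of $n$, so the window contains $\lesssim W_x$ regular steps of our type at level $x$.

Only levels with $|C_x|\ge q$ can occur. The bands are disjoint, so there are at most $\min\{1/\Delta,K/q\}$ such levels, and $\sum_x|C_x|\le K$. Therefore

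$$
q\Delta\sum_xW_x
\lesssim q\Delta\Big(\frac1{\Delta\alpha\beta}+\frac d{\alpha\Delta}+\frac K{q\Delta^2}\Big)
=\frac K\alpha+\frac{qd}\alpha+\frac K\Delta
\lesssim\frac K\alpha+qB .
$$

The last step uses (3) and $\alpha\le\Delta$.

A window that meets $\mathcal T$ has at least $q$ cohort members. Summing over these windows gives

$$
\lesssim\frac T\Lambda\cdot\frac K\alpha+2MB=2\Gamma .
$$

∎

**Proof of Lemma 4.** Fix $t$. The homes of the players in $\mathcal P_t$ are distinct. So we can pair the arms of $[n_t]$ that are not among these homes with the players of $\mathcal P_t$ whose homes lie outside $[n_t]$. Each pair $(k,j)$ satisfies $\mu_k\ge\mu_{n_t}\ge y^j(t)$. The summand of III at step $t$ is the sum of the gaps $g:=\mu_k-y^j(t)$.

For a pair whose player has age $a$, let $\alpha$ be the power of two with $\alpha\le B/a<2\alpha$. Note that $\alpha\ge1/B$. If $g<2\alpha$, then $g\le\min\{1,2B/a\}$. Over all steps, such pairs contribute $\lesssim MB$.

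For every other pair, let $\Delta$ be the power of two with $2\Delta\le g<4\Delta$. Then $\alpha\le\Delta\le1/2$. Group these pairs by $(\Delta,\alpha)$, which gives $\mathcal O(b^2)$ groups.

Within a group, all the arms have means in $[\mu_{n_t},\mu_{n_t}+4\Delta)$, so they lie in at most five bands. Choose a band $C_x$ containing the most of them. Let $q$ be the largest power of two not exceeding their number. The group's total gap is at most $40q\Delta$. Moreover, each pair with $k\in C_x$ satisfies $y^j(t)\le\mu_k-2\Delta<x$.

If $q\Delta<16hK/B$, the group contributes $\lesssim K/B$. Otherwise $(\Delta,\alpha,q)$ is a type, and step $t$ has this type at level $x$. Summing over steps and applying Lemma 9 to each of the $\mathcal O(b^3)$ types gives $\mathrm{III}\lesssim\Gamma$. ∎

## C Proof of Theorem 2

Let

$$
n:=\min\{m,\lfloor K/2\rfloor\}\ge m/3,\qquad
g:=\lfloor M/m\rfloor\in[M/(2m),\,T],\qquad
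\tau_0:=\lfloor T/g\rfloor\ge T/(2g).
$$

The schedule consists of $g$ consecutive, non-overlapping generations. Each has $n$ players who are active for $\tau_0$ steps.

Put each arm independently into a set $G$ with probability $p:=n/K\le1/2$. Arms in $G$ have mean $1/2+\epsilon$ and the others have mean $1/2$, where

$$
\epsilon:=\tfrac1{30}\min\big\{1,\sqrt{K/(n\tau_0)}\big\}.
$$

Fix a generation. It observes nothing from earlier ones. Let $N_k$ be its number of clean pulls of arm $k$, so that $N_k\le\tau_0$ and $\sum_kN_k\le n\tau_0$. Averaged over $G$, its regret is at least

$$
\epsilon\,\mathbb E\Big[\tau_0\min\{n,|G|\}-\sum_{k\in G}N_k\Big].
$$

Since $|G|$ has mean $n$ and variance $n(1-p)$,

$$
\mathbb E\min\{n,|G|\}=n-\tfrac12\mathbb E\big||G|-n\big|\ge n\big(1-\tfrac12\sqrt{1-p}\big).
$$

Compare the laws of the generation's joint history given $k\notin G$ and given $k\in G$. By convexity and the chain rule, their Kullback–Leibler divergence is at most

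$$
4\epsilon^2\,\mathbb E[N_k\mid k\notin G]\le8\epsilon^2\,\mathbb EN_k .
$$

Pinsker's inequality then gives $\mathbb E[N_k\mid k\in G]\le\mathbb EN_k+2\epsilon\tau_0\sqrt{\mathbb EN_k}$. By Cauchy–Schwarz,

$$
\mathbb E\sum_{k\in G}N_k\le n\tau_0\Big(p+2\epsilon\sqrt{n\tau_0/K}\Big)\le n\tau_0\big(p+\tfrac1{15}\big).
$$

For $p\le1/2$, we have $1-p-\frac12\sqrt{1-p}\ge0.14$. Hence the generation's regret is at least $0.07\,\epsilon n\tau_0$. Summing over generations, some $G$ has

$$
R(T)=\Omega\big(g\min\{n\tau_0,\sqrt{Kn\tau_0}\}\big)=\Omega\big(\min\{mT,\sqrt{KMT}\}\big).
$$

For $m=K$, the load is bounded below by a constant, and the regret per pull is $\Omega(\tau_0^{-1/2})$. This proves the claim following Theorem 2. ∎
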